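\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pr}{pr}

\title{When Can One Neuron Type Replace Another?\\ A Dichotomy Theorem for Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic, radial, sigma-pi and task-based neurons have all been proposed as alternatives to the conventional neuron, and networks that mix them are expected to be more efficient. We determine which of these types can replace which. We consider types whose pre-activation is a polynomial formula in trainable weight vectors, plus fully parametrized interaction terms of any prescribed symmetric, shift-invariant shape. For these types we prove a dichotomy with an explicit algebraic criterion. If the criterion holds, one type simulates the other in one hidden layer with polynomial overhead. If it fails, a single neuron of one type needs exponentially many neurons of the other, even for constant accuracy under Gaussian or uniform inputs. The lower bound allows arbitrary weights and a different measurable activation in every neuron. Moreover, a mixture of types can replace a given type only if one of its members can do so alone. This identifies the heterogeneous networks in which every type is indispensable. The lower bound also covers ensembles of arbitrarily deep networks with narrow first layers.
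\end{abstract}

\noindent\textbf{Impact statement.} A new neuron is usually justified by experiments or by a separation from one competitor. Our criterion settles the comparison of expressive efficiency for a large class of designs at once. For the common designs, it can be checked by looking at the exponents in the neuron's formula.

\section{Introduction}

Neuron design has become a counterpart of architecture design. The inner product of the \textit{conventional neuron} has been replaced by higher-order sums \cite{rumelhart,giles}, by several quadratic functions \cite{zoumpourlis,fan2018,bu,xu}, and by vector formulas found through symbolic regression \cite{task}. Two beliefs guide this research: no single neuron suits all tasks, and different neurons complement each other \cite{neuroai,task}.

Liao \textit{et al.} \cite{liao} supported the second belief with a separation theorem. They gave a function that is easy for a one-hidden-layer \textit{heterogeneous network} of conventional and quadratic neurons, and hard for either kind alone. The theorem concerns one pair of types and a specially constructed measure. Its quadratic neurons are restricted to the form $\sigma(\lambda\|x\|^2+c)$, so a whole network of them is a radial function. The underlying question is much broader: \textit{given a list of neuron types, which ones are redundant and which ones are indispensable?}

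Three difficulties stand in the way of an answer.
\begin{itemize}
\item \textbf{Hidden simulations.} Types that look different can be equivalent. For instance, we will see that multilinear neurons of degree $k$ simulate all neurons of degree $k$.
\item \textbf{Cancellation.} With large output weights, polynomially many neurons can reproduce a target that is exponentially close to orthogonal to each of them (Remark 2). Bounds on the correlation of single neurons therefore do not decide the question.
\item \textbf{No common Fourier picture.} A conventional neuron has its spectrum on a line, which is the basis of \cite{eldan,fan2020,liao}. A general polynomial neuron has no such property.
\end{itemize}

We attach to each type an algebraic variety, its \textit{hull}, and prove that the hull decides the question. Our contributions are as follows.
\begin{enumerate}
\item We prove a polynomial-versus-exponential dichotomy for the simulation of a type by any finite mixture of types (Theorem \ref{thm:main}).
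\item We give a method that turns any polynomial equation satisfied by a hull into an exponential $L_2$ lower bound, with no restriction on weights or activations (Theorem \ref{thm:lower}).
\item We classify the usual quadratic neurons and the symmetric sigma-pi neurons. We also characterize the heterogeneous networks that need all of their types (Section \ref{sec:app}).
\end{enumerate}

\section{Related Works}

\textbf{Neuronal diversity.} Fan, Xiong and Wang \cite{fan2020} separated quadratic from conventional networks by means of the radial function of Eldan and Shamir \cite{eldan}. Liao \textit{et al.} \cite{liao} added the opposite direction for radial neurons centered at the origin. The survey \cite{neuroai} calls for an efficiency analysis of heterogeneous networks. We know of no earlier necessary and sufficient condition for one neuron type to simulate another efficiently.

\textbf{Lower bounds for shallow networks.} The Fourier method \cite{eldan,venturi} permits arbitrary weights, but it treats conventional neurons under suitably chosen measures. Daniely \cite{daniely} works on spheres, and Bortolotto, Ganacim and Oliveira \cite{bortolotto} work in Gaussian space. Both bound the size of the weights. Safran \cite{safran} obtains a depth hierarchy for conventional ReLU networks. Maiorov \cite{maiorov} bounds the approximation of whole smoothness classes by radial functions. In the Boolean setting, H\aa stad and Goldmann \cite{hastad} separate orders of interaction when the top gate has small weights.

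\textbf{Rank methods.} Our proof borrows from algebraic complexity. It uses matrices of partial derivatives \cite{nisan} and their polynomial shifts, which Kayal \cite{kayal} introduced for sums of powers of low-degree polynomials. Our incommensurable grading follows the imbalance idea of Limaye, Srinivasan and Tavenas \cite{lst}. Lemma \ref{lem:pencil} is an elementary form of Valiant's universality of the determinant \cite{valiant}. These works concern exact computation.

The closest approximate result is that of Wei, Wu, Liu and Liu \cite{wei}; see also \cite{reardon}. They use ranks to show that approximating tensor powers of a non-Gaussian quantum state requires exponentially many Gaussian states. In our language, this gives an exponential lower bound for quadratic neurons with cosine activation against targets of higher degree, under Gaussian inputs. We handle arbitrary activations and arbitrary hulls, including competitors of much higher degree than the target.

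\section{A Dichotomy for Neuron Types}

\textbf{Neuron types.} The \textit{pattern} of a monomial is the multiset of its nonzero exponents. Thus $x_2^3x_5x_9$ has pattern $(3,1,1)$. A finite nonempty set $\Pi$ of patterns is \textit{hereditary} if it is closed under lowering an entry, where zero entries are deleted. In particular, it contains the empty pattern. Let $\cP_d(\Pi)$ be the real span of the monomials in $d$ variables whose patterns lie in $\Pi$. These are exactly the nonzero finite-dimensional polynomial spaces that are invariant under permuting, shifting and rescaling the individual inputs.

A \textit{type} is a pair $T=(\Pi,\phi)$. Here $\Pi$ is hereditary, and $\phi(x;w,\theta)$ is a real polynomial in a scalar $x$ and two parameter vectors of fixed length. The set $A_d(T)$ of \textit{pre-activations} in dimension $d$ consists of the polynomials
\begin{equation}\label{eq:type}
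q(x)=p(x)+\lambda\sum_{i=1}^d\phi(x_i;w_i,\theta),\qquad p\in\cP_d(\Pi),
\end{equation}
with real $\lambda,\theta,w_1,\dots,w_d$. A \textit{neuron} of type $T$ is a function $\sigma(q)$ with $q\in A_d(T)$.

More generally, a \textit{unit} of type $T$ and \textit{fan-in} $s$ is a function $\sigma(q_1,\dots,q_s)$, where $\sigma:\R^s\to\R$ is Borel and all real linear combinations of $q_1,\dots,q_s$ lie in $A_d(T)$. Output weights are absorbed in $\sigma$. Units cover products of inner products. Indeed, a fixed formula in sums, Hadamard products and inner products of $x$ and weight vectors is a function of boundedly many sums $\sum_i\phi_a(x_i;w_i)$. It is therefore a unit for $\phi=\sum_a\theta_a\phi_a$.

\textbf{The hull.} To \textit{merge} two entries of a pattern is to replace them by their sum. Let $\bar\Pi$ be the closure of $\Pi$ under merging. It is again finite and hereditary. The \textit{hull} $V_d(T)$ is obtained from \eqref{eq:type} in three steps: replace $\Pi$ by $\bar\Pi$, allow all coefficients and parameters to be complex, and take the closure under coefficientwise limits. We write
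\[
T\preceq T'\quad\text{if}\quad A_d(T)\subseteq V_d(T')\ \text{ for every } d.
\]

\textbf{Preliminaries and assumptions.}
i) We fix a probability density $\nu$ on $\R$ that has finite moments of all orders and is bounded below by a positive constant on some interval. Gaussian and uniform densities qualify.
ii) Inputs have independent coordinates with density $\nu$. The expectation $\E$ and the $L_2$ norm $\|\cdot\|$ refer to this measure.
iii) In lower bounds, each unit is square-integrable. Nothing else is assumed about it.
iv) We use multi-index notation, with $0\in\N$ and $\ii^2=-1$.
v) The Euclidean closure of the image of a complex polynomial map is an algebraic set, by Chevalley's theorem. Hence $V_d(T)$ is the common zero set of some polynomials in the coefficients of $q$.

\begin{theorem}[Main]\label{thm:main}
Let $T,T_1,\dots,T_m$ be types, and let $\sigma_0$ be any smooth non-polynomial activation.
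\begin{enumerate}
\item Suppose that $T\preceq T_j$ for some $j$. For every $s$ there is a constant $C$, independent of $d$, with the following property. Let $g=\sigma(q_1,\dots,q_s)$ be a unit of type $T$, let $|q_1|,\dots,|q_s|\le B$ on a compact set $\mathcal X\subset\R^d$, and let $\sigma$ be $L$-Lipschitz on $[-B,B]^s$. Then, for every $\epsilon>0$, some linear combination of at most
\[
C(1+LB/\epsilon)^C
\]
neurons of type $T_j$ with activation $\sigma_0$ is within $\epsilon$ of $g$ everywhere on $\mathcal X$.
\item Suppose that $T\not\preceq T_j$ for every $j$. Then there are $c>0$ and $q_d\in A_d(T)$, with parameters bounded independently of $d$, such that the following holds for all large $d$. Every sum $f$ of $N\ge1$ units of types $T_1,\dots,T_m$, each of fan-in at most $cd$, satisfies
\[
\E\,[f-\cos q_d]^2\ \ge\ \tfrac12-Ne^{-cd}.
\]
\end{enumerate}
\end{theorem}

The zero function has error $\frac12+o(1)$ in Part 2. So a network of subexponential width gains asymptotically nothing over it. Part 2 follows from a statement about explicit targets.

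\begin{theorem}\label{thm:lower}
Let $v$ be a real polynomial on $\R^b$ that lies outside $V_b(T_1)\cup\dots\cup V_b(T_m)$. There is $c>0$ such that the following holds for all large $n$. Split the input into blocks $z_1,\dots,z_n\in\R^b$. Every sum $f$ of $N$ units of types $T_1,\dots,T_m$ on $\R^{bn}$, each of fan-in at most $cn$, satisfies
\[
\Big|\E\big[f\,e^{-\ii(v(z_1)+\dots+v(z_n))}\big]\Big|^2\le Ne^{-cn}\|f\|^2 .
\]
\end{theorem}

\textbf{The sketch of proof.} Each of the three steps that define the hull can be simulated at polynomial cost. Merging is handled by Lemma \ref{lem:merge}, and complex parameters by interpolation. For the lower bound, Lemma \ref{lem:pencil} converts an equation of the hull into a kernel vector of a matrix. We build this matrix into a larger matrix of derivatives. Lemma \ref{lem:rank} shows that every unit then has exponentially small relative rank. Lemma \ref{lem:robust} shows that small rank forces small correlation. Rank is unaffected by scaling, which is why the weights do not matter.

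\subsection{Simulation inside the hull}

\begin{lemma}\label{lem:merge}
For every hereditary $\Pi$ there is a constant $C$ such that, for all $d$, every $p\in\cP_d(\bar\Pi)$ is a polynomial of degree at most $C$ in at most $C$ elements of $\cP_d(\Pi)$. The same holds with complex coefficients.
\end{lemma}

\begin{proof}
Adding to $\Pi$ all results of a single merge gives a hereditary set, and boundedly many such rounds give $\bar\Pi$. So it suffices to treat a polynomial $p$ all of whose monomials have pattern $(a+a',a_2,\dots,a_l)$, where $(a,a',a_2,\dots,a_l)\in\Pi$. Write
\[
p=\sum_I w_I\,x_{i_1}^{a'}m_I,\qquad m_I=x_{i_1}^{a}x_{i_2}^{a_2}\cdots x_{i_l}^{a_l},
\]
where $I=(i_1,\dots,i_l)$ runs over tuples of distinct indices. Choose a polynomial $\sum_{k<l}c_{I,k}\zeta^k$ that equals $1$ at $\zeta=i_1$ and $0$ at $\zeta=i_2,\dots,i_l$. Then
\[
\sum_{k<l}\Big(\sum_{j=1}^d j^kx_j^{a'}\Big)\Big(\sum_I c_{I,k}w_Im_I\Big)=p+p',
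\]
where $p'$ collects the terms with $j\notin I$. The polynomial $p'$ and all $2l$ factors on the left belong to $\cP_d(\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 1]
Powers of real linear forms span all polynomials. Hence a real or complex polynomial of degree at most $k$ in $y\in\R^s$ is a linear combination of at most $(k+1)^s$ powers $(t^\top y)^l$, with $t\in\R^s$ and $l\le k$; see \cite{pinkus}. We use this fact twice.

By the multivariate Jackson theorem, $\sigma$ is within $\epsilon/2$ on $[-B,B]^s$ of a polynomial of degree at most $k$, where $1\le k=O(1+LB/\epsilon)$. It thus suffices to approximate $q^l$, for $q\in A_d(T)\subseteq V_d(T_j)$ and $l\le k$, to arbitrary accuracy on $\mathcal X$ with $(k+1)^{O(1)}$ neurons. We may use complex output weights and take real parts at the end.

Let $T_j=(\Pi,\phi)$. By the definition of the hull, we may assume that $q=p+u$, where $p$ has patterns in $\bar\Pi$, $u=\lambda\sum_i\phi(x_i;w_i,\theta)$, and the parameters are complex. By Lemma \ref{lem:merge}, $q^l$ is a polynomial of degree $O(k)$ in $u$ and boundedly many polynomials with patterns in $\Pi$. So it is a combination of $(k+1)^{O(1)}$ powers $q_\vartheta^{\,l'}$ with $l'=O(k)$. Here $q_\vartheta$ denotes the expression \eqref{eq:type} for $T_j$, with a complex vector $\vartheta=\vartheta_1+\ii\vartheta_2$ of coefficients and parameters.

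The function $\zeta\mapsto q_{\vartheta_1+\zeta\vartheta_2}(x)^{l'}$ is a polynomial of degree $O(k)$. By Lagrange interpolation, its value at $\zeta=\ii$ is a combination of its values at $O(k)$ real points, with coefficients independent of $x$. This leaves powers $\tilde q^{\,l'}$ with $\tilde q\in A_d(T_j)$.

Finally, we use the standard finite-difference argument \cite{pinkus}. Choose $y_0$ with $\sigma_0^{(l')}(y_0)\ne0$. As $\varepsilon\to0$, suitable combinations of the $l'+1$ neurons $\sigma_0(y_0+a\varepsilon\tilde q)$, $0\le a\le l'$, converge to $\tilde q^{\,l'}$ uniformly on $\mathcal X$.
\end{proof}

\subsection{Inapproximability outside the hull}

We now assume the hypothesis of Theorem \ref{thm:lower}. Constants may depend on $v$, $\nu$ and the types. Let $D$ bound the degrees of $v$ and of all pre-activations of the types $T_j=(\Pi_j,\phi_j)$. Put
\[
\Delta_j=\{\beta\in\N^b:\ z^\beta\text{ has its pattern in }\bar\Pi_j\},\qquad
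\Gamma_j=\{\beta\in\N^b:|\beta|\le D\}\setminus\Delta_j .
\]
The set $\Delta_j$ contains $0$ and is closed under decreasing coordinates. When $j$ is understood, $y(u)=(y_\beta(u))_{\beta\in\Gamma_j}$ denotes the coefficients of the monomials $z^\beta$, $\beta\in\Gamma_j$, in a polynomial $u$ on $\R^b$.

The hull $V_b(T_j)$ is algebraic, is invariant under adding multiples of $z^\beta$ for $\beta\in\Delta_j$, and misses $v$. Hence there is a polynomial $F_j$ with
\[
F_j(0)=1,\qquad F_j(y(u-v))=0\quad\text{for all }u\in V_b(T_j).
\]
Let $q\in A_{bn}(T_j)$ and $\Phi=q-\sum_iv(z_i)$. Then we can write $\Phi=p+\sum_iu_i(z_i)$ so that
\begin{itemize}
\item[(P1)] every monomial $z_1^{\gamma_1}\cdots z_n^{\gamma_n}$ of $p$ has $\gamma_1+\dots+\gamma_n\in\Delta_j$;
\item[(P2)] $F_j(y(u_i))=0$ for every $i$.
\end{itemize}
Here $p$ is the polynomial in \eqref{eq:type}, and (P1) holds because identifying variables merges a pattern. By (P1), the entries of $y(u_i)$ are coefficients of $\Phi$ itself. Having subtracted $\sum_iv(z_i)$, we must bound the correlation with the constant function $1$.

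\begin{lemma}\label{lem:pencil}
For each $j$ there are a finite-dimensional complex space $K_j$ with a basis containing a vector $r_j$, operators $G_{j,\beta}$ on $K_j$ for $\beta\in\Gamma_j$, and a polynomial map $y\mapsto\kappa_j(y)\in K_j$ whose $r_j$-coordinate is $1$, such that
\[
\Big(I+\sum_{\beta\in\Gamma_j}y_\beta G_{j,\beta}\Big)\kappa_j(y)=F_j(y)\,r_j .
\]
\end{lemma}

\begin{proof}
Index the basis by the monomials $\mathfrak m$ in $y$ of degree less than $\deg F_j$, with $r_j$ corresponding to the monomial $1$. Let $\kappa_j(y)$ list their values. We specify the rows of the matrix. For $\mathfrak m\neq1$, choose a factorization $\mathfrak m=y_\beta\mathfrak m'$ and take the row $\xi\mapsto\xi_{\mathfrak m}-y_\beta\xi_{\mathfrak m'}$. For the remaining row, write $F_j=1+\sum c_{\beta,\mathfrak m}y_\beta\mathfrak m$ and take $\xi\mapsto\xi_1+\sum c_{\beta,\mathfrak m}y_\beta\xi_{\mathfrak m}$.
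\end{proof}

\textbf{The key idea of the construction.} The matrix in Lemma \ref{lem:pencil} is the identity for the target and is singular for every competitor. If the blocks did not interact, its $n$-fold tensor product would give an exponential gap in rank. The polynomial $p$ couples the blocks and may destroy the kernel vectors. We therefore introduce a grading in which any term that destroys a kernel vector must change the total grade. This change will pay for the lost kernel vector.

\textbf{A graded matrix of derivatives.} Fix $\omega\in[1,2]^b$ with coordinates that are linearly independent over $\mathbb Q$. Fix a real number $W>2D$ that is not of the form $\omega\cdot\gamma$ with $\gamma\in\N^b$. Let $\cN$ be the complex vector space with the following formal basis and grades:
\[
\gr(h^\gamma\Omega)=\omega\cdot\gamma,\qquad
\gr(h^\gamma r)=W+\omega\cdot\gamma,\qquad
\gr(h^\gamma X_\beta r)=W+\omega\cdot(\gamma-\beta).
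\]
Here $\gamma\in\N^b$ with $|\gamma|\le W$, the vector $r$ belongs to the basis of some $K_j$, and $\beta\in\Gamma_j$ for that $j$. The vector $\Omega$ has grade $0$, and all other basis vectors have positive grade. Those of grade exactly $W$ are the vectors $r$ and $h^\beta X_\beta r$.

Let $H_1,\dots,H_b$ be multiplication by $h_1,\dots,h_b$, with result $0$ if $|\gamma|$ would exceed $W$. For $0<|\beta|\le D$, let the operator $X_\beta$ send $h^\gamma r$ to $h^\gamma X_\beta r$ whenever $r\in K_j$ and $\beta\in\Gamma_j$, and let it kill all other basis vectors. These operators commute, and $X_\beta X_{\beta'}=0$. The operators $Y_a=H_a(1+\sum_\beta X_\beta)$, $1\le a\le b$, are commuting and nilpotent. For a smooth function $f$ on $\R^b$, define the finite Taylor sum
\begin{equation}\label{eq:taylor}
f(z+Y)=\sum_\gamma \frac{\partial^\gamma f(z)}{\gamma!}\,Y^\gamma,\qquad\text{where}\quad
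Y^\gamma=H^\gamma\Big(1+|\gamma|\sum_\beta X_\beta\Big).
\end{equation}

Call a basis vector \textit{regular} if it has grade less than $W$ or is one of the vectors $r$. Let $\cR$ be the span of the regular vectors. Define $\pi_z:\cN\to\cR$ to be the identity on $\cR$, zero on grades above $W$, and
\[
\pi_z(h^\beta X_\beta r)=\frac1{\ii|\beta|}\sum_{\beta'\in\Gamma_j,\ \beta'\le\beta}\binom{\beta}{\beta'}(-z)^{\beta-\beta'}G_{j,\beta'}r,\qquad r\in K_j .
\]
This map preserves grades. For a polynomial $u$ of degree at most $D$ and $\beta'\in\Gamma_j$, Taylor expansion at $z$ gives
\[
y_{\beta'}(u)=\sum_{\beta\ge\beta',\ |\beta|\le D}\binom{\beta}{\beta'}(-z)^{\beta-\beta'}\frac{\partial^\beta u(z)}{\beta!},
\]
and every $\beta$ in this sum lies in $\Gamma_j$. Lemma \ref{lem:pencil} therefore yields
\begin{equation}\label{eq:kill}
\pi_z\Big(1+\ii\sum_{\beta\in\Gamma_j}|\beta|\frac{\partial^\beta u(z)}{\beta!}H^\beta X_\beta\Big)\kappa_j(y(u))=F_j(y(u))\,r_j .
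\end{equation}

For $n$ blocks we work on $\cN^{\otimes n}$, where grades add. Each block has its own copy of the operators, and $\pi_z$ means $\pi_{z_1}\otimes\dots\otimes\pi_{z_n}$. For smooth $f$ on $\R^{bn}$, put
\[
Jf(z)=\pi_z\,f(z+Y)\big|_{\cR^{\otimes n}} .
\]
The entries of $J$ are linear differential operators with polynomial coefficients, and $J1=I$.

Let $\pr_R$ be the projection onto grade $R$. Let $\mathcal E_{R,k}$ be the space of polynomial maps of degree at most $k$ from $\R^{bn}$ to the grade-$R$ part of $\cR^{\otimes n}$. For a family $\cF$ of smooth functions, define
\[
\rk_{R,k}(\cF)=\operatorname{codim}\big\{P\in\mathcal E_{R,k}:\ \pr_R\,Jf(z)P(z)=0\text{ for all }z\text{ and all }f\in\cF\big\}.
\]
This quantity is subadditive under unions of families.

Finally, set
\[
\delta=\min\{|\omega\cdot\gamma|:\ 0\ne\gamma\in\mathbb Z^b,\ \|\gamma\|_1\le D+D^2\}>0,\qquad \tau=\frac{\delta}{4D}.
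\]
Let $\cL$ be the finite set of pairs $a=(\xi,\alpha)$, with $\xi$ a regular basis vector and $\alpha\in\N^b$, such that $\gr(a):=\gr(\xi)+\tau|\alpha|\le W$. For $0<\eta<1$, put
\[
Z=\sum_{a\in\cL}\eta^{\gr(a)} .
\]

\begin{lemma}\label{lem:rank}
There is an integer $C$ such that, for every sufficiently small $\eta$, there is $\tilde Z<Z$ with the following property. Suppose that the real span of $q_1,\dots,q_s$ lies in $A_{bn}(T_j)$ for some $j$. Let $\Phi_t=\sum_at_aq_a-\sum_iv(z_i)$ and $\cF=\{e^{\ii\Phi_t}:t\in\R^s\}$. Then, for all $R$ and $k$,
\[
\eta^{R+\tau k}\rk_{R,k}(\cF)\le\binom{Cn+s}{s}\tilde Z^{\,n}.
\]
\end{lemma}

\begin{proof}
We may assume that $R\le Wn$, since otherwise $\mathcal E_{R,k}=0$. Write $\Phi_t=p+\sum_iu_i(z_i)$ as in (P1) and (P2), and put $\kappa^{(i)}=\kappa_j(y(u_i))$. This vector is a polynomial in $t$ of bounded degree, because $y(u_i)$ is affine in $t$.

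\textit{Step 1: splitting by grade.} By \eqref{eq:taylor}, $\Phi_t(z+Y)$ is a sum of commuting \textit{terms}
\[
c(z,t)\prod_{i\in S}(H^{(i)})^{\gamma_i}\prod_{i\in S'}X^{(i)}_{\beta_i},\qquad S'\subseteq S,\quad\gamma_i\ne0,\quad\sum_{i\in S}|\gamma_i|\le D .
\]
The coefficient $c$ is a constant multiple of $\big(\prod_{i\in S}\partial_{z_i}^{\gamma_i}\big)\Phi_t$. It is affine in $t$ and has degree at most $D$ in $z$. A term acts on at most $D$ blocks and shifts the grade by $\omega\cdot(\sum_S\gamma_i-\sum_{S'}\beta_i)$. This shift is either zero or at least $\delta$ in absolute value.

Write $\Phi_t(z+Y)=\Phi^-+\Phi^0+\Phi^+$ according to the sign of the shift. For $\ell\ge0$, let $E^\pm_\ell$ be the part of $e^{\ii\Phi^\pm}$ that shifts the grade by $\pm\ell$. It is a linear combination of products of at most $\ell/\delta$ terms. On vectors of grade $R$ we have the finite sum
\begin{equation}\label{eq:split}
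\pr_R\,Je^{\ii\Phi_t}=\sum_{0\le\ell\le R}\pi_z\,e^{\ii\Phi^0}E_\ell^+E_\ell^- .
\end{equation}

\textit{Step 2: an untouched kernel vector gives zero.} We claim that $\pi_ze^{\ii\Phi^0}$ kills every tensor whose factor in block $i$ is $\kappa^{(i)}$. The terms of $\Phi^0$ that act on block $i$ are of three kinds.
\begin{itemize}
\item[(a)] The term contains $X^{(i)}_\beta$ with $\beta\in\Gamma_j$. Rational independence gives $\sum_S\gamma_{i'}=\sum_{S'}\beta_{i'}\ge\beta$, so this sum is not in $\Delta_j$. By (P1), $p$ does not contribute to the coefficient. Hence a nonzero term has $S=\{i\}$ and equals $|\beta|\frac{\partial^\beta u_i(z_i)}{\beta!}H^\beta X_\beta$ in block $i$. It preserves the grade of that block.
\item[(b)] The term contains $X^{(i)}_\beta$ with $\beta\notin\Gamma_j$. It kills $\kappa^{(i)}$.
\item[(c)] The term acts on block $i$ by $H^\gamma$ with $\gamma\ne0$. It raises the grade of that block.
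\end{itemize}
Expand the exponential. Since all terms commute, products that contain a term of kind (b) vanish. Any other product that contains a term of kind (c) takes block $i$ above grade $W$, and is killed by $\pi_{z_i}$. So only the terms of kind (a) and the terms that avoid block $i$ matter. The exponential of the former is the operator in parentheses in \eqref{eq:kill}. The claim follows from \eqref{eq:kill} and (P2).

\textit{Step 3: factorization.} Let $U_i:\cR\to\cR$ send $r_j$ to $\kappa^{(i)}$ and fix the other regular basis vectors. Its inverse sends $r_j$ to $2r_j-\kappa^{(i)}$. Thus $U=\bigotimes_iU_i$ and $U^{-1}$ preserve grades, do not depend on $z$, and are polynomials in $t$ of degree $O(n)$. Let $Q_\ell$ be the coordinate projection onto the basis tensors with at most $2D\ell/\delta$ factors equal to $r_j$.

Each product in the expansion of $E^+_\ell E^-_\ell$ acts on at most $2D\ell/\delta$ blocks. If a basis tensor has more factors $r_j$ than this, then after applying $U$ and such a product, some factor $\kappa^{(i)}$ is untouched. By Step 2,
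\[
\pi_ze^{\ii\Phi^0}E_\ell^+E_\ell^-U(I-Q_\ell)=0 .
\]
Define a linear map on $\mathcal E_{R,k}$ by
\[
\Theta_tP=\sum_{0\le\ell\le R}E_\ell^-UQ_\ell U^{-1}P .
\]
The summands have the distinct grades $R-\ell$. So if $\Theta_tP=0$, each summand vanishes. Then \eqref{eq:split} gives $\pr_R(Je^{\ii\Phi_t})P=0$.

\textit{Step 4: counting.} Call a basis vector of $\cN$ \textit{marked} if it equals $r_j$ or is not regular. Marked vectors have grade at least $W$. The $\ell$-th summand of $\Theta_tP$ is a combination of elements $z^\alpha\,\xi_1\otimes\dots\otimes\xi_n$ with
\[
\sum_i\gr(\xi_i)=R-\ell,\qquad|\alpha|\le k+D\ell/\delta,\qquad\#\{i:\xi_i\text{ marked}\}\le3D\ell/\delta .
\]
Indeed, at most $2D\ell/\delta$ factors are marked after $UQ_\ell$, and each product in $E^-_\ell$ changes at most $D\ell/\delta$ factors. By the choice of $\tau$, all these elements satisfy
\[
\sum_i\gr(\xi_i)+\tau|\alpha|+\tau\,\#\{i:\xi_i\text{ marked}\}\le R+\tau k .
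\]
This condition involves neither $t$ nor $\ell$. The number of elements that satisfy it is at most $\eta^{-(R+\tau k)}\tilde Z^{\,n}$, where
\[
\tilde Z=\sum_{\xi}\sum_{\alpha\in\N^b}\eta^{\gr(\xi)+\tau|\alpha|+\tau\mathbf 1[\xi\text{ marked}]}
\]
and $\xi$ runs over the basis of $\cN$. This sum does not depend on $j$. Its terms with exponent at most $W$ are exactly the terms of $Z$, except the one for $(r_j,0)$. Therefore $\tilde Z=Z-\eta^W+o(\eta^W)$ as $\eta\to0$, and $\tilde Z<Z$ for small $\eta$.

Since $\ell\le Wn$, the map $\Theta_t$ is a polynomial in $t$ of degree at most $Cn$. It has at most $\binom{Cn+s}{s}$ coefficients, each of rank at most $\eta^{-(R+\tau k)}\tilde Z^{\,n}$. By Step 3, their common kernel lies in the subspace that defines $\rk_{R,k}(\cF)$.
\end{proof}

\begin{lemma}\label{lem:robust}
For every sufficiently small $\eta$, the following holds for all $n$. Let $\cF$ be a family of functions $e^{\ii\Phi}$, with $\Phi$ a real polynomial on $\R^{bn}$. Every $f$ in the closed complex linear span of $\cF$ in $L_2$ satisfies
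\[
|\E f|^2\le(n+1)^{|\cL|}\,Z^{-n}\,\sup_{R,k}\big(\eta^{R+\tau k}\rk_{R,k}(\cF)\big)\,\|f\|^2 .
\]
\end{lemma}

\begin{proof}
We construct a map from functions of one block to matrices. Its norm must be exactly $1$, because any excess would be raised to the $n$-th power.

\textit{Step 1: one block.} Let $O\subset\R^b$ be an open cube on which the input density is bounded below by a positive constant. Choose $\chi_\alpha\in C_c^\infty(O)$ with $\int\chi_\alpha z^{\alpha'}dz=\mathbf 1[\alpha=\alpha']$ for $|\alpha|,|\alpha'|\le W/\tau$. Write $0$ for the index $(\Omega,0)\in\cL$, which is the only index of grade zero. For an $\cR$-valued function $\psi$ with coordinates $\psi_\xi$, and for $a=(\xi,\alpha)\in\cL$, put
\[
\Lambda_a\psi=\begin{cases}\int\chi_\alpha\psi_\xi\,dz,&a\ne0,\\ \Lambda_*(\psi_\Omega),&a=0,\end{cases}
\qquad
P_a(z)=\begin{cases}(z^\alpha-c_\alpha)\,\Omega,&\xi=\Omega,\ \alpha\ne0,\\ z^\alpha\xi,&\text{otherwise.}\end{cases}
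\]
The functional $\Lambda_*$ and the numbers $c_\alpha$ will be chosen shortly. Define
\[
M_{aa'}(f)=\Lambda_a\big((Jf)P_{a'}\big),\qquad a,a'\in\cL .
\]

For $a\ne0$, integration by parts writes $M_{aa'}(f)$ as the integral of $f$ against a function in $C_c^\infty(O)$. So $M_{aa'}$ extends to a bounded functional on $L_2$. It depends affinely on the numbers $c_\alpha$, it does not involve $\Lambda_*$, and $M_{aa'}(1)=\mathbf 1[a=a']$. Now set
\begin{equation}\label{eq:star}
\Lambda_*(f)=Z\,\E f-\sum_{a\ne0}\eta^{\gr(a)}M_{aa}(f).
\end{equation}
Then $\Lambda_*(1)=1$. The conditions $c_\alpha=\Lambda_*(z^\alpha)$ form a finite linear system. As $\eta\to0$, its matrix tends to the identity and its right-hand side stays bounded. For small $\eta$ it therefore has a bounded solution, which we adopt. This gives $M(1)=I$.

The $\Omega$-coordinate of $(Jf)P_{a'}$ is $f$ times the $\Omega$-coordinate of $P_{a'}$. Hence $M_{00}=\Lambda_*$. Since $\nu$ has finite moments, each $M_{0a'}$ is also bounded on $L_2$. All these bounds are uniform for small $\eta$.

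\textit{Step 2: a contraction.} Equip matrices with the Frobenius norm, and put
\[
(\cB f)_{aa'}=Z^{-1/2}\,\eta^{(\gr(a)+\gr(a'))/4}\,M_{aa'}(f).
\]
From $M(1)=I$ and \eqref{eq:star} we obtain $\|\cB1\|=1$ and $\langle\cB f,\cB1\rangle=\E f$. So $\cB$ maps the subspace $\{\E f=0\}$ into the orthogonal complement of $\cB1$. On this subspace the norm of $\cB$ tends to $0$ with $\eta$. For the entry $(0,0)$ this follows from \eqref{eq:star}, and every other entry carries a positive power of $\eta$. Thus $\|\cB\|=1$ for small $\eta$. Taking Hilbert tensor products, we get, for all $f\in L_2$ on $\R^{bn}$,
\begin{equation}\label{eq:tensor}
\|\cB^{\otimes n}f\|\le\|f\|,\qquad\langle\cB^{\otimes n}f,\cB^{\otimes n}1\rangle=\E f .
\end{equation}

\textit{Step 3: diagonal blocks.} Sort the indices $((\xi_i,\alpha_i))_{i\le n}\in\cL^n$ into classes according to $R=\sum_i\gr(\xi_i)$ and $k=\sum_i|\alpha_i|$. There are at most $(n+1)^{|\cL|}$ classes. Let $\cB_{R,k}f$ be the principal submatrix of $\cB^{\otimes n}f$ on one class.

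For $f\in\cF$, Fubini's theorem and integration by parts show that its entries are a common constant times
\[
(\Lambda_{a_1}\otimes\dots\otimes\Lambda_{a_n})\big((Jf)\,(P_{a'_1}\otimes\dots\otimes P_{a'_n})\big).
\]
The product of the $P_{a_i'}$ lies in $\mathcal E_{R,k}$, and the product of the $\Lambda_{a_i}$ reads a single coordinate of grade $R$. Hence the matrices $\cB_{R,k}f$, $f\in\cF$, have a common kernel of codimension at most $\rk_{R,k}(\cF)$. By linearity and continuity, $\cB_{R,k}f$ has rank at most $\rk_{R,k}(\cF)$ for every $f$ in the closed span of $\cF$.

The matrix $\cB^{\otimes n}1$ is diagonal, with entries $(Z^{-n}\eta^{R+\tau k})^{1/2}$ on the class $(R,k)$. Using $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|$, we obtain
\[
|\E f|\le\sum_{R,k}\big(Z^{-n}\eta^{R+\tau k}\rk_{R,k}(\cF)\big)^{1/2}\,\|\cB_{R,k}f\| .
\]
The Cauchy--Schwarz inequality and \eqref{eq:tensor} finish the proof.
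\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\eta$ small enough for Lemmas \ref{lem:rank} and \ref{lem:robust}. The functions $y\mapsto e^{\ii t^\top y}$ span a dense subspace of $L_2$ for every finite Borel measure on $\R^s$. Apply this to the law of $(q_1,\dots,q_s)$. It follows that a square-integrable unit $\sigma(q_1,\dots,q_s)$, multiplied by $e^{-\ii\sum_iv(z_i)}$, lies in the closed span of the family in Lemma \ref{lem:rank}.

Let $\cF$ be the union of these families over the $N$ units, and let $s$ be the largest fan-in. The two lemmas and subadditivity give
\[
\big|\E[fe^{-\ii\sum_iv(z_i)}]\big|^2\le N\,(n+1)^{|\cL|}\binom{Cn+s}{s}\big(\tilde Z/Z\big)^n\|f\|^2 .
\]
If $s\le cn$ and $c\le1$, the binomial coefficient is at most $(e(C+1)/c)^{cn}$. Since $\tilde Z<Z$, the theorem holds for sufficiently small $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, Part 2]
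For $b\le d$, fixing the last $d-b$ inputs at real values maps $A_d$ onto $A_b$ and $V_d$ into $V_b$, for every type. So if $A_b(T)\not\subseteq V_b(T_j)$, the same is true in all larger dimensions. Choose one $b$ that works for all $j$.

For each $j$, take a polynomial that vanishes on $V_b(T_j)$ but not on all of $A_b(T)$. As functions of the real parameters in \eqref{eq:type}, these are nonzero polynomials, so their product is nonzero. This gives
\[
v=p+\lambda\sum_{i\le b}\phi(x_i;w_i,\theta)\in A_b(T)\setminus\bigcup_jV_b(T_j).
\]
Every hull contains $0$ and is invariant under adding constants. So $v$ is nonconstant, and we may assume that $p(0)=0$. With $n=\lfloor d/b\rfloor$, let
\[
q_d=\sum_{i\le n}v(z_i)+\lambda\sum_{bn<i\le d}\phi(x_i;0,\theta)\ \in A_d(T).
\]

For almost every value of the last $d-bn$ inputs, the restriction of $f$ satisfies the hypothesis of Theorem \ref{thm:lower}. Averaging over these inputs gives $|\E[f\cos q_d]|\le\sqrt{Ne^{-cn}}\,\|f\|$. Completing the square, we find
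\[
\E[f-\cos q_d]^2\ge\E\cos^2q_d-Ne^{-cn}\ge\tfrac12-\tfrac12\big|\E e^{2\ii v}\big|^n-Ne^{-cn}.
\]
We have $|\E e^{2\ii v}|<1$, because $v$ is a nonconstant polynomial and the input has a density. The claim follows after decreasing $c$.
\end{proof}

\textbf{Remark 1.} The condition in Part 2 involves the types $T_j$ one at a time. Types that fail separately to simulate $T$ also fail together, however their outputs cancel.

\textbf{Remark 2.} Complex parameters cannot be dropped from the definition of the hull. Consider the type with pre-activations $\lambda\sum_iw_i^2x_i^2$ plus an affine function. Its quadratic coefficients all have the same sign, but its hull contains every diagonal quadratic. So it simulates $g=\cos\sum_i(-1)^ix_i^2$ on $[-1,1]^d$ with polynomially many cosine neurons. Yet each such neuron has exponentially small correlation with $g$ under the uniform measure. Indeed, the correlation is bounded by products of integrals $|\E e^{\ii(ax^2+a'x)}|$, and at least $\lfloor d/2\rfloor$ of the factors have $|a|\ge1$. Those factors are bounded away from $1$, uniformly in $a$ and $a'$. The simulation must therefore use exponentially large output weights.

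\section{Consequences for Heterogeneous Networks}\label{sec:app}

\textbf{When every type is needed.} Theorem \ref{thm:main} determines the general form of the heterogeneous separation.

\begin{corollary}\label{cor:hetero}
Let $T_1,\dots,T_m$ be types, with $m\ge2$.
\begin{enumerate}
\item If $T_j\preceq T_k$ for some $j\ne k$, then type $T_j$ can be removed from a one-hidden-layer network at the polynomial cost of Theorem \ref{thm:main}.
\item Otherwise, there is $c>0$ such that, for all large $d$, some sum $g$ of $m$ cosine neurons, one of each type, has the following property. Every sum $f$ of $N$ neurons that uses only $m-1$ of the types satisfies $\E[f-g]^2\ge\frac12-(N+m)e^{-cd}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Part 1. For the second, let $g_j$ be the neuron that Part 2 provides for $T_j$ against the other types, and put $g=\sum_jg_j$. If $f$ omits $T_j$, apply Part 2 to $f-\sum_{k\ne j}g_k$.
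\end{proof}

The conventional type and the type $\sigma(\lambda\|x\|^2+c)$ are incomparable. For this pair, Corollary \ref{cor:hetero} gives a separation like that of \cite{liao}, now with a two-neuron target and Gaussian or uniform inputs.

\textbf{Reading the criterion from the formula.} Let $\cU$ be a finite-dimensional space of univariate real polynomials. Let $T[\Pi,\cU]$ be the type with pre-activations $p+\sum_iu_i(x_i)$, where $p\in\cP_d(\Pi)$ and $u_i\in\cU$. We may assume that $\cU\supseteq\cP_1(\Pi)$. This form covers sigma-pi neurons and task-based neurons that are weighted sums of elementwise powers. Let $\deg\Pi$ be the largest sum of the entries of a pattern in $\Pi$. For a nonempty pattern $\mathbf a$, let $T_{\mathbf a}$ be the type with $\phi=0$ and with the smallest hereditary set containing $\mathbf a$.

\begin{corollary}\label{cor:rule}
We have $T[\Pi,\cU]\preceq T[\Pi',\cU']$ if and only if
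\begin{enumerate}
\item every pattern of $\Pi$ with at least two entries lies in $\bar\Pi'$, and
\item $\cU\subseteq\cU'+\operatorname{span}\{1,x,\dots,x^{\deg\Pi'}\}$.
\end{enumerate}
In particular, $T_{(a_1,\dots,a_l)}\preceq T_{\mathbf a'}$ if and only if the entries of $\mathbf a'$ can be distributed among $l$ bins so that the $i$-th bin has total at least $a_i$ for every $i$.
\end{corollary}

\begin{proof}
The hull of $T[\Pi',\cU']$ is the complexification of the linear space $A_d(T[\bar\Pi',\cU'])$. The one-entry patterns of $\bar\Pi'$ are the patterns $(k)$ with $k\le\deg\Pi'$. Compare the mixed monomials and the univariate parts separately. The last statement describes lowering and merging the entries of $\mathbf a'$.
\end{proof}

Some instances follow.
\begin{itemize}
\item Multilinear neurons of degree $k$ simulate every type of degree at most $k$.
\item No finite mixture of types of degree at most $k$ simulates $T_{(k+1)}$. Hence no finite list of types is efficient for all tasks.
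\item Neurons whose monomials involve at most $k$ inputs need exponential width to simulate multilinear neurons of degree $k+1$. This holds however large their own fixed degree is.
\item The types $T_{(D-j,j)}$, $1\le j\le D/2$, are pairwise incomparable. So are the types built from the features $x$ and $x^k$, for $k=2,3,\dots$, each with $2d+1$ parameters. By Corollary \ref{cor:hetero}, arbitrarily many types of equal degree, or of equal cost, can be indispensable together.
\end{itemize}

\textbf{Quadratic neurons.} Table \ref{tab:quad} sorts the usual designs, with biases included, into four classes. The product neurons of \cite{bu,xu} are conventional units of fan-in at most three, and they include the conventional neuron. The neuron of \cite{fan2018}, which is used in the autoencoders of \cite{liao}, is related to $T_{(2)}$ in the same way. The last column follows from Theorem \ref{thm:lower} with $b\le2$. In particular, that neuron is exponentially stronger than radial neurons with free centers, and exponentially weaker than the full quadratic neuron.

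\begin{table}[ht]
\centering
\caption{Four classes of neurons of degree at most two. Each row simulates the rows above it. In the first three rows, the hard target is a single neuron of the next row.}
\label{tab:quad}
\smallskip
\begin{tabular}{lll}
\toprule
Neurons & Hull, modulo affine terms & Exponentially hard target\\
\midrule
Conventional; product \cite{bu,xu} & $0$ & $\cos\|x\|^2$\\
Radial with free center & $\lambda\|x\|^2$ & $\cos\sum_i(x_{2i-1}^2-x_{2i}^2)$\\
Simplified quadratic \cite{fan2018,liao} & $\sum_iw_ix_i^2$ & $\cos\sum_ix_{2i-1}x_{2i}$\\
Full \cite{zoumpourlis}; multilinear quadratic & all quadratic forms & $\cos\sum_ix_i^3$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Deep networks with a narrow first layer.} Suppose that a network reads its input only through $s$ neurons of one type $T[\Pi,\cU]$, as a compressing encoder does. Its output is then a unit of fan-in $s$, whatever its later layers are. This lets us compare a heterogeneous network with an ensemble of homogeneous ones. Let $T'$ and $T''$ be the types built from the features $\{x,x^2\}$ and $\{x,x^3\}$, respectively.

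\begin{corollary}
The function $g=\cos\sum_i(x_i^2+x_i^3)$ is computed exactly by a two-hidden-layer network whose first layer has one neuron of type $T'$ and one of type $T''$. In contrast, there is $c>0$ such that the following holds for all large $d$. Let $f$ be a linear combination of $N$ square-integrable networks of arbitrary depth. Suppose that each of them reads the input through at most $cd$ neurons, either all of type $T'$ or all of type $T''$. Then $\E[f-g]^2\ge\frac12-Ne^{-cd}$.
\end{corollary}

\begin{proof}
For the first claim, use identity activations followed by one cosine neuron. For the second, note that $v=x^2+x^3$ lies in neither $V_1(T')$ nor $V_1(T'')$. Apply Theorem \ref{thm:lower} and complete the square as before.
\end{proof}

\textbf{Remark 3.} Some restriction on deep networks is necessary. As observed in \cite[Remark 2]{liao} for radial functions, an extra wide layer can approximate the missing pre-activation at polynomial cost. Our constant $c$ depends on the types and may be very small, so we make no claim about first layers of width $d/2$.

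\section{Conclusions}

We have classified a large family of polynomial neuron types up to efficient simulation. One type replaces another at polynomial cost exactly when its hull contains the other's pre-activations. In every other case the cost is exponential in the dimension, for any weights and activations, and mixing types that fail individually does not help. Natural next steps are to find the optimal exponential rates and to treat non-polynomial features, such as sinusoids with trainable frequencies.

\end{document}
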